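\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\begin{center}
{\Large\textbf{Limits on Coupling Rates in Unbiased Parameter Estimation\\[1mm] for Scalar Partially Observed Diffusions}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how closely one can couple two stochastic approximation schemes driven by conditional particle filters with Euler steps $\Delta$ and $2\Delta$. This controls the variance of the doubly randomized estimator of Awadelkarim, Jasra and Ruzayqat. We take a scalar parameter and a scalar diffusion with constant diffusion coefficient, fix the number of particles and the number of iterations (at least three), and use no reprojection. For their algorithm, under smoothness and non-degeneracy conditions that hold in their Ornstein--Uhlenbeck example, the mean square difference of the iterates is at least of order $\Delta^{1/2}$. For a class of analytic models on the circle we prove a matching upper bound, and show that rewriting the score by It\^o's formula improves it to $\mathcal{O}(\Delta)$. Our main result is that in this class \emph{no} Markovian coupling achieves $\mathcal{O}(\Delta^\beta)$ with $\beta>1$. It requires at least two observations, small step-sizes, a score of infinite rank in the parameter and a non-vanishing first-order Euler error. For small step-sizes we verify all the assumptions for almost every member of an explicit family.
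\end{abstract}

\section{Introduction}

Let $\{\pi_\theta\}_{\theta\in\R}$ be probability measures on a path space and let $h(\theta)=\int H(\theta,x)\pi_\theta(dx)$. For a partially observed diffusion, $\pi_\theta$ is the smoother, $H$ is the complete-data score and the maximum likelihood estimator is a root of $h$. One can usually simulate only an Euler approximation with step $\Delta_l=2^{-l}$. Markovian stochastic approximation (MSA) at level $l$ alternates one sweep of the conditional particle filter (CPF) \cite{adh} with one update of the parameter, and produces iterates $\theta_n^l$.

Awadelkarim, Jasra and Ruzayqat \cite{ajr} remove the biases due to finite $l$ and $n$ by randomizing over both, in the manner of \cite{rg}. The variance of their estimator is governed by
$$
V_{n,l}=\E\big[(\theta_n^l-\theta_n^{l-1})^2\big],
$$
which depends on how the two levels are coupled. They leave open a bound of the form $\mathcal{O}(\Delta_l^\beta)$. A sweep costs order $\Delta_l^{-1}$, so one would like $\beta>1$. With a constant diffusion coefficient the Euler paths themselves have $\beta=2$. We ask what $\beta$ is for the method of \cite{ajr}, and how far a better coupling could raise it.

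The coupling in \cite{ajr} comes from \cite{hhj} and from the multilevel particle filter \cite{mlpf}, whose upper bounds lose half of the exponent of the dynamics through resampling. Other ways of coupling the resampling step are studied in \cite{jy,stj}. Alvarez and Jasra \cite{aj} prove finite variance for a variant of \cite{ajr} based on diffusion bridges, and a variance bound for inverse problems is conjectured in \cite{cjmt}. The closest lower bound that we know is due to Beh, Del Moral and Jasra \cite[Section 4.3]{bdj}. They show, under a non-degeneracy condition, that particle filters with maximally coupled resampling have exponent at most one. That result concerns one coupling and no parameter is updated. It is also well known, in other settings, that Markovian couplings can be inefficient \cite{bk}.

We consider a scalar parameter, a scalar diffusion with constant diffusion coefficient, a fixed number of particles and a fixed $n\geq3$, without reprojection. Our results are the following.
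\begin{enumerate}
\item Under smoothness and non-degeneracy conditions, the method of \cite{ajr} has $V_{n,l}\geq c\Delta_l^{1/2}$ for large $l$. This includes the Ornstein--Uhlenbeck example of \cite{ajr}. If the estimator is tuned to have finite variance, the cost of $M$ copies then grows faster than $M^2$ in probability.
\item For a class of analytic models on the circle, $V_{n,l}\leq C\Delta_l^{1/2}$. A different discretization of the score gives $V_{n,l}\leq C\Delta_l$ with the same coupling.
\item In that class, under the four further conditions listed in the abstract, every Markovian coupling has $V_{n,l}\geq\Delta_l^{1+o(1)}$ with either score. The modification in 2.\ therefore attains the best possible exponent.
\end{enumerate}

The loss in 1.\ is caused by feedback. The discretized stochastic integral in the score separates the two parameters by order $\Delta_l^{1/2}$. This gap enters the weights at the next sweep, so the filters select different particles with probability of that order.

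Result 3.\ is the main one. The two levels retain their reference paths with probabilities that differ by order $\Delta_l$, so they must sometimes disagree. An arbitrary coupling can try to hide a disagreement by giving one chain a new path that imitates the path kept by the other. Since $V_{n,l}$ involves a single real number from each chain, this looks cheap. We show that it is not. The retained part of the path is later evaluated at a random parameter which a Markovian coupling cannot foresee, so the new path has to imitate an entire function of $\theta$.

Section \ref{sec:meth} defines the couplings and the estimator. Section \ref{sec:diff} introduces the diffusion model and states the theorems, and Section \ref{sec:ex} gives two examples. The assumptions and technical proofs are in Appendix \ref{app}.

\section{Methodology}\label{sec:meth}

\subsection{Problem Formulation}

At level $l$ we are given Markov kernels $K_{\theta,l}$, an initial law $\nu^l$ and a score $H_l$. Fix $\theta_0\in\R$ and step-sizes $\gamma_n>0$, not depending on $l$. The MSA scheme starts from $\theta_0^l=\theta_0$ and $U_0^l\sim\nu^l$, and sets
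\begin{equation}\label{eq:msa}
U_n^l\sim K_{\theta_{n-1}^l,l}(U_{n-1}^l,\cdot),\qquad
\theta_n^l=\theta_{n-1}^l+\gamma_nH_l(\theta_{n-1}^l,U_n^l).
\end{equation}
This is the version, without reprojection, that is implemented in \cite{ajr}.

A \emph{Markovian coupling} of levels $l$ and $l-1$ is a construction of both schemes, adapted to one filtration $(\F_n)$, in which each of the two new paths has the law in \eqref{eq:msa} conditionally on $\F_{n-1}$. Every choice of coupled kernel and coupled initial law in \cite[Algorithm 2]{ajr} is of this type. The coupling may depend on $n$ and on the whole past. It need not share Brownian increments or be computable.

\subsection{The Doubly Randomized Estimator}

Choose a coupling for each $l\geq1$, integers $1\leq N_0<N_1<\cdots$ and a positive mass function $P(l,p)$ on $\mathbb{N}_0^2$ with first marginal $P_L$. Put $D_{l,p}=\theta_{N_p}^l-\theta_{N_p}^{l-1}$, with $\theta_n^{-1}=0$ and $D_{l,-1}=0$. The estimator of \cite{ajr} draws $(l,p)\sim P$ and returns
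$$
\widehat\theta=(D_{l,p}-D_{l,p-1})/P(l,p).
$$
For every $q\geq0$ the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:var}
\E[\widehat\theta^2]\geq\sum_{l\geq1}\sum_{p\leq q}\frac{\E[(D_{l,p}-D_{l,p-1})^2]}{P(l,p)}\geq\sum_{l\geq1}\frac{V_{N_q,l}}{P_L(l)}.
\end{equation}
Lower bounds at a fixed iteration therefore constrain every choice of $P$ and $(N_p)$.

\section{Application to Partially Observed Diffusions}\label{sec:diff}

\subsection{Model}

After a rescaling of the state, the diffusion is
\begin{equation}\label{eq:sde}
dX_t=a_\theta(X_t)dt+dW_t,\qquad X_0=x_0\in\R.
\end{equation}
The observations $y_1,\dots,y_T$ have conditional likelihoods $G_t(\theta,x)=g_\theta(x,y_t)>0$. A prime denotes $\partial_x$ and a dot denotes $\partial_\theta$. Put
$$
A_\theta(x)=\int_0^xa_\theta(u)du,\qquad f_\theta=-\tfrac12\partial_\theta(a_\theta'+a_\theta^2).
$$
Removing the stochastic integral from the Girsanov density by It\^o's formula, as is done in exact simulation \cite{bprf}, gives
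\begin{gather*}
H(\theta,x)=B(\theta,x)+\sum_{t=1}^TI_t(\theta,x),\qquad I_t(\theta,x)=\int_{t-1}^tf_\theta(x_s)ds,\\
B(\theta,x)=\sum_{t=1}^T\partial_\theta\log G_t(\theta,x_t)+\dot A_\theta(x_T)-\dot A_\theta(x_0).
\end{gather*}

\subsubsection{Time Discretization}

At level $l$ we use the Euler scheme with step $\Delta=\Delta_l$, and $\nu^l$ is the law of the Euler path with parameter $\theta_0$. The score used in \cite{ajr} is
$$
H_l(\theta,x)=\sum_{t=1}^T\partial_\theta\log G_t(\theta,x_t)+\sum_{j<T/\Delta}\dot a_\theta(x_{j\Delta})\big\{x_{(j+1)\Delta}-x_{j\Delta}-\Delta a_\theta(x_{j\Delta})\big\}.
$$
We also consider \eqref{eq:msa} with $H_l$ replaced by the direct discretization of $H$,
$$
\overline H_l(\theta,x)=B(\theta,x)+\Delta\sum_{j<T/\Delta}f_\theta(x_{j\Delta}).
$$

\subsection{Conditional Particle Filter and its Coupling}

The part of a path on $[t-1,t]$ is called its $t$-th \emph{block}. The kernel $K_{\theta,l}(x,\cdot)$ uses $N\geq2$ particles, of which the $N$-th is the reference path $x$. Each other particle draws a first Euler block from $x_0$. At times $t=1,\dots,T-1$, each of them independently selects an ancestor among the $N$ particles, with probabilities proportional to $G_t$, and extends that ancestor's path by a new Euler block. The output is one of the $N$ paths, selected with probabilities proportional to $G_T$.

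Let $R\in\{0,\dots,T\}$ be the largest integer such that the output agrees with $x$ on $[0,R]$. Almost surely, the blocks after time $R$ are exactly the new ones. We write $R_k^l$ for the value of $R$ at sweep $k$, and $q_l(x)$ for the probability of $\{R\geq T-1\}$ under $K_{\theta_0,l}(x,\cdot)$.

The coupled CPF (CCPF) of \cite{ajr} gives particles with the same index the same Brownian increments at both levels, and does likewise for the initial paths. Each pair of selections is drawn from a maximal coupling. Our results hold for any choice of maximal coupling.

\subsection{Theoretical Results}

The assumptions are stated in Appendix \ref{app:ass}. (A1--2) are smoothness and non-degeneracy conditions on the line. (A3) describes analytic models on the circle. (A4) asks for $T\geq2$, small step-sizes, and non-constant functions $f_\theta$ with an infinite-dimensional span. (A5) says that the Euler error in the variance of $q_l(U_0^l)$ does not vanish to first order.

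\begin{theorem}\label{thm:half}
Assume (A1--2) and use the CCPF with the score $H_l$. For every $n\geq2$,
$$\liminf_{l\to\infty}\Delta_l^{-1/2}V_{n,l}>0.$$
\end{theorem}

\begin{theorem}\label{thm:upper}
Assume (A3) and use the CCPF. For every $n$ there is a $C_n<\infty$ such that $V_{n,l}\leq C_n\Delta_l^{1/2}$ with the score $H_l$, and $V_{n,l}\leq C_n\Delta_l$ with the score $\overline H_l$.
\end{theorem}

These are proved in Appendices \ref{app:half} and \ref{app:upper}. The main result is as follows.

\begin{theorem}\label{thm:all}
Assume (A3--5), and let $n\geq3$ and $\epsilon>0$. There is an $l_0$ such that for all $l\geq l_0$, every Markovian coupling and either score,
$$V_{n,l}\geq\Delta_l^{1+\epsilon}.$$
\end{theorem}

\begin{proof}
We may take $\epsilon<1$. Let $v_l=\mathrm{Var}[q_l(U_0^l)]$. By conditioning on $\F_0$, the probability that exactly one of $R_1^l,R_1^{l-1}$ is at least $T-1$ is bounded below by
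$$
\E\big|q_l(U_0^l)-q_{l-1}(U_0^{l-1})\big|\geq\tfrac14|v_l-v_{l-1}|\geq c\Delta_l
$$
for large $l$. Here we used $0\leq q_l\leq1$ and (A5). Theorem \ref{thm:key} gives $V_{n,l}\geq c\Delta_l^{1+\epsilon/2}-\Delta_l^3$, which suffices.
\end{proof}

\begin{corollary}\label{cor}
Suppose that $\E[\widehat\theta^2]<\infty$.
\begin{enumerate}
\item[(i)] In the setting of Theorem \ref{thm:half}, $P_L(l)/\Delta_l^{1/2}\to\infty$. The number of Euler steps used by $M$ independent copies of $\widehat\theta$, divided by $M^2$, tends to infinity in probability.
\item[(ii)] Under (A3--5), with any Markovian couplings and either score, $P_L(l)/\Delta_l^{1+\epsilon}\to\infty$ for every $\epsilon>0$. In particular, if $P_L$ is geometric then a single sweep already has infinite expected cost.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $N_q\geq3$ in \eqref{eq:var}. The terms of the last series tend to zero, which gives both limits for $P_L$. For (i), fix $K$ and choose $l$ with $KM^2\leq\Delta_l^{-1}<2KM^2$. Then $MP_L(l)\to\infty$, so with probability tending to one some copy uses level $l$. For (ii), $P_L(l)\propto\Delta_l^\beta$ forces $\beta\leq1$, and then $\sum_lP_L(l)\Delta_l^{-1}=\infty$.
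\end{proof}

The constants in Theorem \ref{thm:upper} depend on $n$. That theorem shows that the exponents in the lower bounds are exact, but it does not establish finite variance of $\widehat\theta$. We make no claim about non-Markovian couplings, backward sampling or a number of particles that grows with $l$.

\section{Examples}\label{sec:ex}

\subsection{Ornstein--Uhlenbeck Process}

After rescaling, the first example of \cite{ajr} has $a_\theta(x)=-\theta x$ and $Y_t\mid X_t\sim\mathcal N(\sigma X_t,\varsigma^2)$. Here (A1) holds, and (A2)(i) holds because $\dot a_\theta'=-1$. The score $H(\theta,X^\theta)=-\int_0^TX_t^\theta dW_t$ is a non-constant polynomial of degree two in $W$, so it has no atoms. The derivative in (A2)(iii) is a non-zero multiple of $(y_T-\sigma X_T^\theta)\partial_\theta X_T^\theta$. This is a product of two jointly Gaussian variables of positive variance, so it is not constant.

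Theorem \ref{thm:half} therefore applies, whatever the data, the step-sizes and $N$. The experiments in \cite{ajr} use $P_L(l)\propto\Delta_l^{3/2}$ on finitely many levels. By Corollary \ref{cor}, removing the upper limit on $l$ makes the second moment infinite.

\subsection{A Diffusion on the Circle}

Let $\psi(x)=\sin x/(2+\cos x)$ and consider an angle observed through its noisy position in the plane:
\begin{equation}\label{eq:circle}
a_\theta(x)=\kappa\psi(x-\theta),\qquad Y_t\mid X_t\sim\mathcal N_2\big((\cos X_t,\sin X_t),I_2\big).
\end{equation}

\begin{proposition}\label{prop}
Let $T\geq2$ and $N\geq2$. For Lebesgue-almost every $(\kappa,x_0,\theta_0,y_1,\dots,y_T)$, and all step-sizes obeying the bound in (A4), the model \eqref{eq:circle} satisfies (A1--5).
\end{proposition}

The proof is in Appendix \ref{app:prop}. In these models, for each $n\geq3$, the method of \cite{ajr} has exponent exactly $1/2$. The CCPF with $\overline H_l$ has exponent exactly $1$, and no Markovian coupling has a larger one.

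\appendix
\section{Proofs}\label{app}

\subsection{Structure and Notations}

Appendix \ref{app:ass} lists the assumptions and states Theorem \ref{thm:key}, on which Theorem \ref{thm:all} rests. We then prove Theorems \ref{thm:half}, \ref{thm:upper} and \ref{thm:key}, and Proposition \ref{prop}, in that order.

We write $\Delta=\Delta_l$, and $\ell$ stands for either $l$ or $l-1$. Discrete paths are interpolated linearly. Positive constants $c,C$ may depend on the model, $N$, $n$, the step-sizes and fixed auxiliary parameters, but never on $l$ or on the coupling. An event is \emph{negligible} if its probability is $\mathcal O(\Delta^M)$ for every $M$, uniformly over couplings. A \emph{genealogy} is a list of values for all the selections in the sweeps under consideration; there are finitely many. We use the standard moment and stability estimates for the Euler scheme. For \eqref{eq:sde} it coincides with the Milstein scheme and has strong order one at the grid points \cite{kp}.

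\subsection{Assumptions and Main Theorem}\label{app:ass}

Let $X^\theta$ solve \eqref{eq:sde}, with the same $W$ for all $\theta$.
\begin{itemize}
\item[\textbf{(A1)}] $a$ and the $G_t$ are $C^\infty$ in $(\theta,x)$. The function $a'$ and each of its partial derivatives are bounded on $\Theta\times\R$ for every compact $\Theta$.
\item[\textbf{(A2)}] For every $\theta$: (i) $\int_0^T\dot a_\theta'(X_t^\theta)^2dt>0$ almost surely; (ii) $H(\theta,X^\theta)$ has no atoms; (iii) $\frac{d}{d\theta}\log G_T(\theta,X_T^\theta)$ is not almost surely constant.
\item[\textbf{(A3)}] $A$ and the $G_t$ are real analytic on $\R^2$ and $2\pi$-periodic in $x$. The functions $a$, $\partial_x\log G_t$, $\partial_\theta^2\log G_t$ and each of their partial derivatives are bounded.
\item[\textbf{(A4)}] $T\geq2$, no $f_\theta$ is constant, and $\mathrm{span}\{f_\theta:\theta\in\R\}$ is infinite-dimensional. Also $\gamma_kL<1$ for all $k$, where $L=\sup|\dot B|+T\sup|\dot f|$.
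\item[\textbf{(A5)}] With $v_l=\mathrm{Var}[q_l(U_0^l)]$, we have $\liminf_l|v_l-v_{l-1}|/\Delta_l>0$.
\end{itemize}
Under (A3), $L$ is finite, and the normalized weights are bounded below and Lipschitz in the parameter and the positions.

The next theorem says that a disagreement about retention cannot be hidden from a later iterate.

\begin{theorem}\label{thm:key}
Assume (A3--4), and let $1\leq k\leq n-2$ and $\epsilon>0$. There is an $l_0$ such that for all $l\geq l_0$, every Markovian coupling and either score,
$$
\PP\big(\text{exactly one of }R_k^l,\,R_k^{l-1}\text{ is at least }T-1\big)\leq\Delta_l^{-\epsilon}\,(V_{n,l}+\Delta_l^3).
$$
\end{theorem}

\subsection{Proof of Theorem \ref{thm:half}}\label{app:half}

Let $W^{k,i}$ drive particle $i$ in sweep $k$. Consider the genealogy in which every particle always selects itself as ancestor, and particle $1$ is the output of sweeps $1,\dots,n-1$. Impose it at both levels. All paths, parameters and weights are then functions of the Brownian motions, and they converge in probability to their continuous-time counterparts.

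Given the Brownian motions, let $\Pi_l$ be the probability that both levels of the CCPF follow this genealogy until the final selection of sweep $n$. It is a product of minima of normalized weights, so it has a positive limit in probability. Let $w_\ell$ be the normalized weight of the reference in that final selection. With probability at least $|w_l-w_{l-1}|$, exactly one level selects its reference. Let $J_l$ be the smallest value of $|\theta_n^l-\theta_n^{l-1}|$ over such outcomes. By (A2)(ii), $J_l$ has an almost surely positive limit in probability. Since
$$
V_{n,l}\geq\E\big[\Pi_lJ_l^2|w_l-w_{l-1}|\big],
$$
it suffices to find $c>0$ with
\begin{equation}\label{eq:goal}
\liminf_l\PP\big(|w_l-w_{l-1}|\geq c\Delta^{1/2}\big)>0.
\end{equation}

We use the coupling-of-noise device from lower bounds for strong approximation \cite{my}. Replace $W^{n-1,1}$ by a conditionally independent copy given its values on the coarse grid, and mark the resulting quantities by a tilde. This leaves $w_{l-1}$ unchanged, and $(\widetilde w_l,w_{l-1})$ has the law of $(w_l,w_{l-1})$. By the triangle inequality it is enough to prove \eqref{eq:goal} with $\widetilde w_l$ in place of $w_{l-1}$.

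Let $\theta=\theta_{n-2}^l$, which is tight and independent of $W^{n-1,1}$. Let $Z$ and $Z^c$ be the fine and coarse Euler paths with this parameter, driven by $W^{n-1,1}$. They differ by $\mathcal O_P(\Delta)$ on the coarse grid, so $Z_T-\widetilde Z_T=\mathcal O_P(\Delta)$. Let $\xi_j,\eta_j$ be the two fine increments in the $j$-th coarse step. By Taylor's formula,
$$
H_l(\theta,Z)=\sum_t\partial_\theta\log G_t(\theta,Z_t^c)+\sum_j\big\{\dot a_\theta(Z^c_{2j\Delta})(\xi_j+\eta_j)+\dot a_\theta'(Z^c_{2j\Delta})\xi_j\eta_j\big\}+\mathcal O_P(\Delta).
$$
Indeed, the remainder in the second sum is a martingale transform of the increments whose coefficients are $\mathcal O(\Delta)$ in $L^2$, locally uniformly in $\theta$.

Now $4\xi_j\eta_j=(\xi_j+\eta_j)^2-\zeta_j^2$, where the $\zeta_j=\xi_j-\eta_j$ are i.i.d.\ $\mathcal N(0,2\Delta)$ and independent of $Z^c$. Hence
$$
\theta_{n-1}^l-\widetilde\theta_{n-1}^l=\frac{\gamma_{n-1}}4\sum_j\dot a_\theta'(Z^c_{2j\Delta})(\widetilde\zeta_j^2-\zeta_j^2)+\mathcal O_P(\Delta).
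$$
Apply Lyapunov's central limit theorem conditionally on $(\theta,Z^c)$. After division by $\Delta^{1/2}$, this difference converges in law to a centred mixed normal variable. Its conditional variance is $\frac12\gamma_{n-1}^2\int_0^T\dot a_\theta'(X_t^\theta)^2dt$, evaluated at the limiting parameter. By (A2)(i) the limit has no atom at zero.

The weight $w_l$ depends on $W^{n-1,1}$ only through $(\theta_{n-1}^l,Z_T)$. The $\theta$-derivatives of the Euler endpoints converge in probability, locally uniformly in $\theta$. The mean value theorem therefore gives
$$
w_l-\widetilde w_l=(\Lambda+o_P(1))(\theta_{n-1}^l-\widetilde\theta_{n-1}^l)+\mathcal O_P(\Delta).
$$
Here $\Lambda$ is a positive random multiple of
$$
\sum_{i<N}G_T(\vartheta,X_T^{\vartheta,i})\Big\{\partial_\vartheta\log G_T(\vartheta,z)-\frac{d}{d\vartheta}\log G_T(\vartheta,X_T^{\vartheta,i})\Big\},
$$
where $(\vartheta,z)$ is the limit of $(\theta^l_{n-1},Z_T)$ and $X^{\vartheta,i}$ is driven by $W^{n,i}$. Given $(\vartheta,z)$ the summands are i.i.d., and by (A2)(iii) they are not almost surely zero. So $\PP(\Lambda\neq0)>0$, and \eqref{eq:goal} follows. \qed

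\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For a function $e$ of the parameter put $\|e\|_*=\sup_\theta|e(\theta)|/(1+\theta^2)$. The differences between $H_l$, $\overline H_l$ and $H$ are sums of contributions from the individual blocks.

\begin{lemma}\label{lem:disc}
Assume (A3) and take a level-$l$ Euler block with any parameter and starting point. Its contributions to $H_l-\overline H_l$ and $\overline H_l-H$ have $\|\cdot\|_*$-norm $\mathcal O(\Delta^{1/2})$ in every $L^p$. Its contribution to $\overline H_l-\overline H_{l-1}$ has $\|\cdot\|_*$-norm $\mathcal O(\Delta)$ in every $L^p$.
\end{lemma}

\begin{proof}
Write $x_j$ for the grid values and $\delta_j=x_{j+1}-x_j$. A Taylor expansion of $\dot A_\theta$ and $f_\theta$ shows that the three contributions are
\begin{gather*}
-\tfrac12\sum_j\dot a_\theta'(x_j)(\delta_j^2-\Delta)+\mathcal O\Big(\sum_j|\delta_j|^3\Big),\qquad
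\mathcal O\Big(\Delta\sum_j|\delta_j|\Big),\\
\Delta\sum_{j\text{ even}}f_\theta'(x_j)\delta_j+\mathcal O\Big(\Delta\sum_j\delta_j^2\Big).
\end{gather*}
Burkholder's inequality gives the stated orders at each $\theta$, uniformly in $\theta$, and likewise for the $\theta$-derivatives. To finish, use $\|e\|_*\leq|e(0)|+\int|\dot e(\theta)|(1+\theta^2)^{-1}d\theta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\beta=1/2$ for $H_l$ and $\beta=1$ for $\overline H_l$. Impose one genealogy $\mathbf g$ for the first $n$ sweeps at both levels, and call the resulting iterates $\theta_k^{\ell,\mathbf g}$.

Fine and coarse blocks with common increments, parameters $\theta,\vartheta$ and starting points $x,z$ differ on the coarse grid by $\mathcal O(\Delta+|\theta-\vartheta|+|x-z|)$ in every $L^p$. Moreover $\overline H_{l-1}$ is Lipschitz in the parameter and the path, uniformly in $l$. Induction over sweeps and blocks, using Lemma \ref{lem:disc} and H\"older's inequality, shows that the $\theta_k^{\ell,\mathbf g}$ are bounded in every $L^p$. It also shows that parameters and particle positions differ between the levels by $\mathcal O(\Delta^\beta)$ in every $L^p$.

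Let $\Xi$ be the sum, over all $\mathbf g$ and all selections, of the total variation distances between the weights of the two levels. Then $\|\Xi\|_2\leq C\Delta^\beta$. Given the Brownian motions, the probability that the CCPF ever makes different selections is at most $\Xi$, as one sees by considering the first such selection. In any case each level follows some genealogy, so $|\theta_n^\ell|\leq\Upsilon:=\max_{\ell,\mathbf g}|\theta_n^{\ell,\mathbf g}|$. Thus
$$
V_{n,l}\leq\sum_{\mathbf g}\E\big[(\theta_n^{l,\mathbf g}-\theta_n^{l-1,\mathbf g})^2\big]+4\E[\Upsilon^2\Xi]\leq C\Delta^\beta.
$$
\end{proof}

\subsection{Proofs for Theorem \ref{thm:key}}

Assume (A3--4) throughout this section, and let $\mathsf H_\ell$ be the score in use. Put $\omega=\Delta^{1/4}$. Given a compact interval $\Theta$, call a state $(\theta,x)$ \emph{good} if $\theta\in\Theta$ and each block of $x$ contributes at most $\omega$ in absolute value to $\mathsf H_\ell-H$, uniformly on $\Theta$. We have $|H(\theta,x)|\leq C(1+|\theta|)$. By Lemma \ref{lem:disc} and Markov's inequality, we can therefore fix $\Theta$ so that all states of both chains up to time $n$ are good, outside a negligible event.

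Let $K_\theta$ be the CPF kernel with exact diffusion blocks. Let $Q(x,\cdot)$ be the kernel that draws $R$ uniformly from $\{0,\dots,T\}$, keeps $x$ on $[0,R]$ and continues it by Brownian motion. Let $Q_\ell$ be the same kernel with the continuation sampled on the level-$\ell$ grid.

\begin{lemma}\label{lem:comp}
\begin{enumerate}
\item[(i)] There is a $c_*>0$ such that $\PP(R=T-1)\geq c_*$ under all $K_{\theta,\ell}(x,\cdot)$ and $K_\theta(x,\cdot)$.
\item[(ii)] $K_\theta(x,\cdot)$ has a density with respect to $Q(x,\cdot)$ that lies in $[c,C]$. Also $K_{\theta,\ell}(x,\cdot)$ has a density with respect to $Q_\ell(x,\cdot)$ with second moment at most $C$.
\item[(iii)] If $(\theta,x)$ is good, then $U\sim K_{\theta,\ell}(x,\cdot)$ and $U'\sim K_\theta(x,\cdot)$ can be coupled so that, with probability at least $1-C\omega$, they have the same $R$ and $|\mathsf H_\ell(\theta,U)-H(\theta,U')|\leq C\omega$.
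\end{enumerate}
\end{lemma}

\begin{proof}
Given the Brownian motions, each genealogy has probability in $[c,1]$, and each value of $R$ arises from some genealogy. This gives (i).

For a fixed genealogy, the output is $x$ on $[0,R]$ followed by a diffusion or Euler path. The Girsanov density of a diffusion block is
\begin{equation}\label{eq:gir}
\exp\Big\{A_\theta(x_t)-A_\theta(x_{t-1})-\tfrac12\int_{t-1}^t(a_\theta'+a_\theta^2)(x_s)ds\Big\},
\end{equation}
which lies in $[c,C]$. The density of an Euler block has second moment at most $\exp(\sup a^2)$. Summing over genealogies gives (ii).

For (iii), use common Brownian motions and maximally coupled selections. Outside a negligible event, for every genealogy, the new Euler blocks are uniformly within $\omega$ of the diffusion blocks and contribute at most $\omega$ to $|\mathsf H_\ell-H|$. Each selection is then the first to disagree with probability at most $C\omega$.
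\end{proof}

By a \emph{bridge} we mean a Brownian bridge of unit duration between two given points of the circle $\R/2\pi\mathbb Z$. For $\vartheta\in\R^m$ let
$$
\mathsf G(\vartheta)=\det\Big(\int_0^{2\pi}f'_{\vartheta_i}(x)f'_{\vartheta_j}(x)dx\Big)_{i,j\leq m}.
$$
This function is analytic. By (A4) it is not identically zero, and for $m=1$ it is positive. The next lemma is a bound of H\"ormander type. We prove it directly to obtain the uniformity that we need.

\begin{lemma}\label{lem:ball}
Fix $m$ and $\eta>0$, and let $b$ be a bridge. The vector $(\int_0^1f_{\vartheta_i}(b_t)dt)_{i\leq m}$ and its sub-vectors have densities bounded by a constant, uniformly in the endpoints and in $\vartheta\in\Theta^m$ with $\mathsf G(\vartheta)\geq\eta$.
\end{lemma}

\begin{proof}
The coordinates are bounded, so it is enough to treat the whole vector. Let $\varphi=\sum_ie_if_{\vartheta_i}$ with $|e|=1$. By Fourier inversion it suffices to show that $\E\exp\{\mathrm i\lambda\int_0^1\varphi(b_t)dt\}$ decays faster than any power of $\lambda$, uniformly.

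The functions $\varphi$ are non-constant and analytic, and $(e,\vartheta)$ ranges over a compact set. Near each $(e,\vartheta,x)$ some derivative $\varphi^{(j)}$, $j\geq1$, is bounded away from zero. On an interval where this holds with $j\geq2$, the set $\{|\varphi'|<\delta\}$ has length $\mathcal O(\delta^{1/(j-1)})$. A finite cover therefore gives an $\alpha>0$ with
\begin{equation}\label{eq:sub}
\mathrm{Leb}\{x\in[0,2\pi]:|\varphi'(x)|<\delta\}\leq C\delta^\alpha.
\end{equation}

For large $\lambda$ put $\tau=1/\lfloor\lambda^{2/3}\rfloor$ and $\delta=\tau^{1/10}$, so that $1\leq\lambda\tau^{3/2}\leq3$. Lift $b$ to $\R$ and condition on all the $b_{j\tau}$. The pieces between these times are independent. Each is its chord plus a centred Brownian bridge, whose integral is $\mathcal N(0,\tau^3/12)$. Expanding $\varphi$ about the chord shows that the factor contributed by piece $j$ to the characteristic function has modulus at most
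\begin{equation}\label{eq:piece}
\exp\{-\varphi'(b_{j\tau})^2/24\}+C\big(|b_{(j+1)\tau}-b_{j\tau}|+\tau^{1/2}\big).
\end{equation}

Fix an integer $M$. Consider the event that $|\varphi'(b_{i/(4M)})|\geq\delta$ for some $1\leq i\leq M$, and that $|b_t-b_s|\leq\delta^{-1/3}|t-s|^{1/3}$ on $[0,\frac12]$. On that time interval $b$ has a bounded density with respect to Wiener measure. By \eqref{eq:sub} and the moments of the H\"older norm, the event fails with probability at most $C_M(\delta^{\alpha M}+\delta^M)$.

On the event, $|\varphi'(b_t)|\geq\delta/2$ throughout a subinterval of $[0,\frac12]$ of length $\delta^5$, and the increments in \eqref{eq:piece} are at most $\delta^3$ there. So at least $\delta^{-5}-2$ factors have modulus at most $1-\delta^2/200$, and the product is at most $\exp(-c\delta^{-3})$. Since $M$ is arbitrary, the proof is complete.
\end{proof}

For $U\sim K_\theta(x,\cdot)$ define
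$$
\rho(\theta,x)=\PP(R=T),\qquad\Psi(\theta,x)=\E[H(\theta,U);R<T],\qquad S(\theta,x)=(\theta,\rho,\Psi).
$$
We show that $S$ can be recovered, in a stable way, from the law of the next iterate.

\begin{lemma}\label{lem:loj}
Let $0<\gamma<1/L$ and $\phi_{\theta,x}(u)=\E\exp\{\mathrm iu(\theta+\gamma H(\theta,U))\}$. There are $\nu\geq1$ and $C$ such that, for all $\theta,\bar\theta\in\Theta$ and all continuous paths $x,\bar x$ starting at $x_0$,
$$
|S(\theta,x)-S(\bar\theta,\bar x)|^\nu\leq C\sup_{0\leq u\leq1}|\phi_{\theta,x}(u)-\phi_{\bar\theta,\bar x}(u)|.
$$
\end{lemma}

\begin{proof}
Let $z_t=x_t\bmod2\pi$, and choose $\xi_t\in[0,2\pi]$ with $f_\theta(\xi_t)=I_t(\theta,x)$. Then
$$
H(\theta,U)=B(\theta,U)+\sum_{t\leq R}f_\theta(\xi_t)+\sum_{t>R}I_t(\theta,U).
$$
Hence $S$ and $\phi$ depend only on $\chi=(\theta,z,\xi)$. We use the same formula to define them on the whole box $\Theta\times[0,2\pi]^{2T}$.

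They are real analytic in $\chi$ near this box. To see this, sum over genealogies and use \eqref{eq:gir} to write them as expectations over Brownian motions. Each particle position is then $x_0$ or some $z_t$, plus a real quantity that does not depend on $\chi$. By periodicity and compactness, $A$ and the $G_t$ extend to bounded holomorphic functions on a complex neighbourhood of $\Theta\times\R$ of fixed width, with $\mathrm{Re}\,G_t\geq c$. The integrands are thus holomorphic and uniformly bounded on a fixed complex neighbourhood of the box, and so are their expectations.

Next, the law of $\theta+\gamma H(\theta,U)$ determines $S$. The top of its support is
$$
\theta+\gamma\big\{\max_xB(\theta,x)+T\max f_\theta\big\}.
$$
This is clearly an upper bound. It is approached on $\{R=0\}$, by Lemma \ref{lem:comp}(ii) and the full support of Wiener measure, because $B$ depends only on the values at integer times. The expression in braces is $L$-Lipschitz and $\gamma L<1$, so the top of the support determines $\theta$. By Lemmas \ref{lem:comp}(ii) and \ref{lem:ball}, the part of the law on $\{R<T\}$ has no atoms, while the part on $\{R=T\}$ is a single atom of mass $\rho$. Finally, the first moment of the atomless part is $(1-\rho)\theta+\gamma\Psi$.

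The laws have compact support, so they are determined by $\phi$ on $[0,1]$. The analytic function $F_1(\chi,\bar\chi)=|S(\chi)-S(\bar\chi)|^2$ therefore vanishes wherever the analytic function $F_2(\chi,\bar\chi)=\int_0^1|\phi_\chi-\phi_{\bar\chi}|^2du$ does. The {\L}ojasiewicz inequality \cite[Theorem 6.4]{bm} states that, for functions analytic near a compact box whose zero sets in the box are so related, $|F_1|^\nu\leq C|F_2|$ on the box for some $\nu$ and $C$. This proves the lemma.
\end{proof}

Put $\sigma_k=|S(\theta_k^l,U_k^l)-S(\theta_k^{l-1},U_k^{l-1})|$. Closeness at time $n$ now propagates backwards.

\begin{lemma}\label{lem:back}
There are $K<\infty$ and $e_0\in(0,\frac14]$ with the following property. If $r=\Delta^e$ with $e\in(0,e_0]$ fixed, then for all large $l$ and all $k\leq n-1$,
$$\PP(\sigma_k>r)\leq r^{-K}(V_{n,l}+\Delta^3).$$
\end{lemma}

\begin{proof}
Let $d_k=1\wedge|\theta_k^l-\theta_k^{l-1}|$, so that $d_k\leq\sigma_k$. Choose one $\nu$ for $\gamma_1,\dots,\gamma_n$. Suppose that both states at time $k$ are good. As the coupling is Markovian, Lemma \ref{lem:comp}(iii) shows that $\E[\exp(\mathrm iu\theta_{k+1}^\ell)\mid\F_k]$ is within $C\omega$ of $\phi_{\theta_k^\ell,U_k^\ell}(u)$ for $u\in[0,1]$. Lemma \ref{lem:loj} then gives
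$$
\sigma_k^\nu\leq C\big(\E[d_{k+1}\mid\F_k]+\omega\big).
$$
Let $r'=r^{\nu+1}$, and suppose that $r'\geq\omega$ and $l$ is large. Then $\sigma_k>r$ implies $\E[d_{k+1}\mid\F_k]\geq2r'$, and hence $\PP(d_{k+1}>r'\mid\F_k)\geq r'$. Consequently, for every $M$,
$$
\PP(\sigma_k>r)\leq\PP(d_{k+1}>r')/r'+\mathcal O(\Delta^M).
$$
Iterate this until time $n$ and apply Markov's inequality to $d_n^2$. One may take $e_0=(\nu+1)^{-n}/4$ and $K=(n+2)(\nu+1)^n$.
\end{proof}

We need two more properties of $S$. First, directly from its definition,
\begin{equation}\label{eq:lin}
\Psi(\theta,x)=c_0+\sum_{t=1}^{T-1}c_tI_t(\theta,x),\qquad c_t=\PP(t\leq R<T)\quad(t\geq1).
\end{equation}
Here $\rho$ and $c_0,\dots,c_{T-1}$ depend only on $(\theta,x_1,\dots,x_T)$ and are smooth, by the argument in Lemma \ref{lem:loj}. Also $c_{T-1}\geq c_*$. In particular $S$ is Lipschitz in $\theta\in\Theta$ and in the path.

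Secondly, for a path $x^\circ$ let
$$
\Gamma(x^\circ)=\{S(\theta,x):\theta\in\Theta,\ x=x^\circ\text{ on }[0,T-1]\}\subset\R^3.
$$
Any two points of this set satisfy
\begin{equation}\label{eq:graph}
|\Psi-\bar\Psi|\leq C(|\theta-\bar\theta|+|\rho-\bar\rho|),
\end{equation}
with $C$ independent of $x^\circ$. Indeed, the last block of $x$ affects $\rho$ and $\Psi$ only through $w=G_T(\theta,x_T)$. Regard $w$ as a free variable in a compact subinterval of $(0,\infty)$. Both functions are then Lipschitz in $(\theta,w)$, by the representation using \eqref{eq:gir}. Moreover $\rho=\E[w/(w+\Sigma)]$, where $\Sigma\in[c,C]$ is the total final weight of the other particles. So $\partial_w\rho\geq c$, which bounds $|w-\bar w|$ by the right side of \eqref{eq:graph}.

\begin{proof}[Proof of Theorem \ref{thm:key}]
Choose $e\in(0,e_0]$ with $Ke<\epsilon$, put $r=\Delta^e\geq\omega$, and choose an integer $m$ with $e(m-2)\geq6$. Let $\ell,\ell'$ be the two levels in either order, and set
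$$
E=\{R_k^\ell\geq T-1>R_k^{\ell'}\},\qquad\Gamma=\Gamma(U_{k-1}^\ell).
$$
The set $\Gamma$ is known at time $k-1$. It suffices to show that $\PP(E)\leq Cr^{-K}(V_{n,l}+\Delta^3)$.

Given $\F_k$, draw $m$ conditionally independent copies of the coupled sweep $k+1$. Write $(\theta^i,U^i)$ for the new level-$\ell'$ state in copy $i$. For an $\eta>0$ chosen below, let $\mathcal B$ be the event that
\begin{itemize}
\item $R_k^{\ell'}<T-1$, and $(\theta_k^{\ell'},U_k^{\ell'})$ and all the $(\theta^i,U^i)$ are good;
\item $\mathsf G(\theta^1,\dots,\theta^m)\geq\eta$;
\item $\mathrm{dist}(S(\theta^i,U^i),\Gamma)\leq r$ for every $i$.
\end{itemize}

\emph{Step 1: a hidden disagreement leads to $\mathcal B$.}
Let $\mathcal Z$ be the event that $\sigma_{k+1}>r$ or that some state at time $k$ or $k+1$ is not good. Let $E'=E\cap\{\PP(\mathcal Z\mid\F_k)\leq c_*/2\}$. By Markov's inequality, $\PP(E\setminus E')\leq2\PP(\mathcal Z)/c_*$.

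On $E'$ the states at time $k$ are good. With conditional probability at least $(c_*/2)^m$, every copy avoids $\mathcal Z$ and has $R=T-1$ at level $\ell$. In that case each new level-$\ell$ path still agrees with $U_{k-1}^\ell$ on $[0,T-1]$, so its value of $S$ lies in $\Gamma$. The first and third conditions of $\mathcal B$ follow.

We turn to the second condition. By Lemmas \ref{lem:comp} and \ref{lem:ball}, on $E'$ the conditional probability that a copy has, at level $\ell$, both $R=T-1$ and a parameter in a given interval of length $u$ is at most $C(u+\omega)$. The zero set of $\mathsf G$ in $\Theta^m$ is compact and Lebesgue null. Cover it by finitely many open cubes of small total volume, and choose $\eta$ so that they also cover $\{\mathsf G<2\eta\}\cap\Theta^m$. For large $l$, excluding these cubes removes conditional probability at most $\frac12(c_*/2)^m$. The parameters of the two levels differ by at most $r\to0$, so the second condition holds on what remains. Thus $\PP(\mathcal B\mid\F_k)\geq\frac12(c_*/2)^m$ on $E'$, and
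\begin{equation}\label{eq:step1}
\PP(E)\leq C\{\PP(\mathcal Z)+\PP(\mathcal B)\}.
\end{equation}

\emph{Step 2: $\mathcal B$ is very unlikely.}
Given $\F_{k-1}$, the event $\mathcal B$ involves only one level-$\ell'$ transition, followed by $m$ conditionally independent level-$\ell'$ transitions from its endpoint. Their joint law does not depend on the coupling. Let $\mathbb Q$ be the law obtained by replacing these $m+1$ kernels by $Q_{\ell'}$, with the same parameter updates. Lemma \ref{lem:comp}(ii) and the Cauchy--Schwarz inequality give
$$
\PP(\mathcal B\mid\F_{k-1})\leq C\,\mathbb Q(\mathcal B)^{1/2}.
$$

Under $\mathbb Q$ the new blocks are interpolations of Brownian blocks, and are within $\omega$ of them outside a negligible event. Let $\widehat U^i$ be $U^i$ with those Brownian blocks restored. Condition on the $m+1$ values of $R$ and on all positions at integer times, modulo $2\pi$. The new blocks are then independent bridges. We may assume that $R_k^{\ell'}<T-1$. We may also assume that at most one copy has $R=T$, since two such copies have equal parameters and make $\mathsf G$ vanish.

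Round $\theta_k^{\ell'},\theta^1,\dots,\theta^m$ to points $\vartheta_0,\dots,\vartheta_m$ of a grid of mesh $r$ in $\Theta$. On $\mathcal B$, outside the negligible event and for large $l$, we have $\mathsf G(\vartheta_1,\dots,\vartheta_m)\geq\eta/2$ and, for every $i\geq1$,
\begin{align}
|\vartheta_i-\vartheta_0-\gamma_{k+1}H(\vartheta_0,\widehat U^i)|&\leq Cr,\label{eq:a}\\
\mathrm{dist}(S(\vartheta_i,\widehat U^i),\Gamma)&\leq Cr.\label{eq:b}
\end{align}
Fix such grid points. At least $m-1$ copies have a last bridge of their own. Given all bridges up to time $T-1$, Lemma \ref{lem:ball} in dimension one shows that the conditions \eqref{eq:a} hold with probability at most $Cr^{m-1}$.

By \eqref{eq:lin}, the conditions \eqref{eq:b} do not involve the last bridges, and $\rho(\vartheta_i,\widehat U^i)$ is already fixed. By \eqref{eq:graph}, condition \eqref{eq:b} confines $\Psi(\vartheta_i,\widehat U^i)$ to a fixed interval of length $Cr$. Given the bridges up to time $T-2$, it therefore confines $I_{T-1}(\vartheta_i,\widehat U^i)$ to a fixed interval of length $Cr/c_*$.

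Since $R_k^{\ell'}<T-1$, block $T-1$ of every copy is one of the new bridges. The copies with $R\geq T-1$ share the bridge drawn at sweep $k$, and each other copy has its own. Applying Lemma \ref{lem:ball} to each of these independent bridges, the conditions \eqref{eq:b} hold with probability at most $Cr^m$.

There are $\mathcal O(r^{-m-1})$ choices of grid points, so
$$
\mathbb Q(\mathcal B)\leq Cr^{-m-1}r^{m-1}r^m+C\Delta^6\leq C\Delta^6.
$$
Hence $\PP(\mathcal B)\leq C\Delta^3$. As $k+1\leq n-1$, Lemma \ref{lem:back} bounds $\PP(\mathcal Z)$ by $Cr^{-K}(V_{n,l}+\Delta^3)$. Inserting both bounds in \eqref{eq:step1} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app:prop}

We may suppose that $\kappa\notin\{0,-1\}$ and $y_T\neq0$. We have $\psi=-\{\log(2+\cos)\}'$ and $G_t(x)\propto\exp(y_t^1\cos x+y_t^2\sin x)$, so (A1) and (A3) hold.

\emph{(A4).} The $f_\theta$ are the translates of $\frac12(\kappa\psi'+\kappa^2\psi^2)'$. At a complex zero of $2+\cos x$, the function $\psi$ has a simple pole with residue $-1$. So $\kappa\psi'+\kappa^2\psi^2$ has a double pole there, with coefficient $\kappa+\kappa^2\neq0$. Hence $f_0$ is not a trigonometric polynomial, and its translates span an infinite-dimensional space.

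\emph{(A2).} Part (i) holds because $\psi''$ has isolated zeros. Part (ii) follows from \eqref{eq:gir} and Lemma \ref{lem:ball}. The derivative in (iii) is
$$
(\log G_T)'(X_T)\int_0^T\exp\Big\{\int_s^Ta_\theta'(X_u)du\Big\}\dot a_\theta(X_s)ds,
$$
a continuous functional of the path. It vanishes if the path ends at a critical point of $G_T$. It does not vanish if the path ends elsewhere and spends nearly all its time at a point where $\dot a_\theta\neq0$. The law of $X$ has full support, so (iii) holds.

\emph{(A5).} Let $P_t$ be the semigroup of \eqref{eq:sde} at $\theta_0$, and $P_t^l$ its Euler counterpart. The Talay--Tubaro expansion \cite{tt} states that, uniformly over bounded sets of smooth periodic $\varphi$,
\begin{gather*}
P_t^l\varphi=P_t\varphi+\Delta_l\mathcal E_t\varphi+\mathcal O(\Delta_l^2),\\
\mathcal E_t=-\tfrac12\int_0^tP_s\big\{a'\partial_x^2+(aa'+\tfrac12a'')\partial_x\big\}P_{t-s}\,ds.
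\end{gather*}
The number $v_l$ is a finite linear combination of iterated integrals of products of normalized weights against the kernels $P_1^l$. Replace these kernels by $P_1$ one at a time, innermost first. This gives $v_l=v+\mathsf c\Delta_l+\mathcal O(\Delta_l^2)$, where $\mathsf c$ is the sum of the expressions in which one kernel is $\mathcal E_1$ and the others are $P_1$.

By the holomorphic extension used in Lemma \ref{lem:loj}, $\mathsf c$ is real analytic in $(\kappa,x_0,\theta_0,y_1,\dots,y_T)$. Assumption (A5) holds when $\mathsf c\neq0$, so it suffices to show that $\mathsf c$ is not identically zero. As $\mathsf c$ is linear in the products of weights, its Taylor coefficients in the data can be found by expanding the weights first.

Put $\tau=T-1$, $\theta_0=0$ and $y_\tau=(\varepsilon,0)$, and let all other $y_t$ be zero. For the initial Euler path $z=U_0^l$, the sequence $M_s=(P^l_{\tau-s}\cos)(z_s)$, $0\leq s\leq\tau$, is a martingale. All selections other than those at time $\tau$ are uniform. Let $\mu_s$, $0\leq s<\tau$, be the probability that a given non-reference particle at time $\tau$ left the reference at time $s$. It depends only on $N$ and $T$. Expanding the weight of the reference at time $\tau$ gives
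$$
q_l(z)=\frac{2N-1}{N^2}+\varepsilon\frac{(N-1)^2}{N^3}\Big(M_\tau-\sum_{s<\tau}\mu_sM_s\Big)+\mathcal O(\varepsilon^2).
$$
Let $\bar\mu_s=\sum_{j<s}\mu_j$ and $m_s=\E[M_s^2]$. The coefficient of $\varepsilon^2$ in $v_l$ is a positive constant times
\begin{equation}\label{eq:ms}
\sum_{s=1}^\tau\bar\mu_s^2(m_s-m_{s-1})=m_\tau-\sum_{s<\tau}\varpi_sm_s,
\end{equation}
where the $\varpi_s=\bar\mu_{s+1}^2-\bar\mu_s^2$ are non-negative and sum to one.

Now differentiate in $\kappa$ at $\kappa=0$, where $P_t$ is the heat semigroup and $\mathcal E_t=0$. Since
$$\partial_sP_s(\psi\,\partial_xP_{t-s}\varphi)=P_s(\psi'\partial_x^2+\tfrac12\psi''\partial_x)P_{t-s}\varphi,$$
we obtain $\partial_\kappa\mathcal E_t\varphi=\frac12\{\psi\,(P_t\varphi)'-P_t(\psi\varphi')\}$. Apply this to $m_s=P_s^l[(P_{\tau-s}^l\cos)^2](x_0)$, and write $u_s=P_{\tau-s}\cos=e^{-(\tau-s)/2}\cos$. The coefficient of $\kappa\Delta_l$ in $m_s$ is
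$$
-\tfrac12e^{-\tau-s}\psi(x_0)\sin2x_0+P_s\big[u_sP_{\tau-s}(\psi\sin)\big](x_0).
$$
The second term is an entire function of $x_0$, by heat smoothing and $\tau\geq1$. So the coefficient of $\kappa\Delta_l$ in \eqref{eq:ms} is an entire function plus
$$
\tfrac12e^{-\tau}\Big(\sum_{s<\tau}\varpi_se^{-s}-e^{-\tau}\Big)\psi(x_0)\sin2x_0.
$$
The bracket is positive, and $\psi(x)\sin2x$ has complex poles. The coefficient therefore cannot vanish for all real $x_0$. Hence $\mathsf c$ is not identically zero, and its zero set is Lebesgue null. \qed

\end{document}
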